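# Orienting the First Stage in Stochastic Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orientation-based models of the two-stage stochastic survivable network design problem (SSNDP) leave the first-stage edges undirected. We ask what is lost if these edges receive one orientation that is shared by all scenarios. For a single network, Nash-Williams' theorem turns $r$ edge-disjoint paths into $\lfloor r/2\rfloor$ arc-disjoint paths in each direction, for all vertex pairs at once. We show that every bridgeless first stage, connected or not, has an orientation with which every possible scenario retains one third of this number. More generally, a nowhere-zero $2p$-flow yields the fraction $1/p$, and such a flow is necessary for graph classes closed under disjoint union. If second-stage costs are proportional to first-stage costs and no requirement equals one, the fraction $1/3$ is attainable at no more than $1.48$ times the optimal cost. For unrestricted costs no positive fraction is attainable at a bounded cost ratio, and for proportional costs no fraction above $6/7$ is.

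## 1 Introduction

*Motivation.* In the SSNDP, some edges are bought before the connectivity requirements are known, and the network is completed once one of $K$ scenarios has been revealed. Ljubić, Mutzel and Zey [13] strengthen the cut formulation of this problem by orienting the completed network, following the deterministic models of Magnanti and Raghavan [15]. These models rest on a theorem of Nash-Williams [16]: every graph has a *well-balanced* orientation, in which any two vertices joined by $r$ edge-disjoint paths are joined by $\lfloor r/2\rfloor$ arc-disjoint paths in each direction.

The models of [13] are only semi-directed. Their authors observe that the first stage may be disconnected and that scenarios may traverse its edges in opposite directions, so each scenario gets its own orientation. This leaves a quantitative question open. If the first stage must be oriented once, how much connectivity is lost, and at what cost? The question arises whenever the direction of a link is fixed at installation.

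*Previous work.* Zey [21] discusses the same obstacle for stochastic Steiner trees. He obtains fully directed models when the first stage is required to be a tree containing a common root.

The proof of Nash-Williams' theorem shows that an Eulerian orientation of a subgraph extends to a well-balanced orientation of any supergraph; see [12, 16]. This is the closest predecessor of our work. Király and Szigeti [12] treat a non-Eulerian subgraph, but its orientation then depends on the supergraph. Several further extensions are false [1], and deciding whether a partial orientation has a well-balanced completion is NP-complete [2].

It is classical that a nowhere-zero flow orients its own graph so that all cuts are roughly balanced [8]; see [3, 4] for recent uses in optimization. This alone does not control a supergraph, whose additional edges may form a forest.

*Our Contribution.* We show that the obstacle to a common orientation lies in the bridges of the first stage rather than in its being disconnected.

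- If the first stage has a nowhere-zero $2p$-flow, the orientation given by the flow extends to *every* supergraph and retains the fraction $1/p$ of Nash-Williams' bound for *every* pair (Theorem 1). The Eulerian result is the case $p=1$.
- Hence the fraction $1/3$ holds for all bridgeless first stages, and $1/2$ for the planar ones among them. The latter value is optimal, and the former cannot exceed $2/5$ (Section 3.2).
- For proportional costs and requirements different from one, any solution can be given a bridgeless, oriented first stage at $1.48$ times its cost (Theorem 3).
- Neither the restriction on the costs nor the loss of connectivity can be dropped (Section 5).

None of the positive bounds depends on the number of scenarios, the size of the graph, or the size of the requirements.

## 2 ILP models

**Problem Definition.** An instance consists of a simple graph $G=(V,E)$, first-stage costs $c^0\ge 0$, and scenarios $k\in\mathcal K=\{1,\dots,K\}$. Scenario $k$ has probability $p^k$, costs $c^k\ge0$, and symmetric nonnegative integer requirements $r^k_{ij}$. A solution consists of sets $E^0\subseteq E$ and $E^k\subseteq E\setminus E^0$ such that $E^0\cup E^k$ contains $r^k_{ij}$ edge-disjoint $i$–$j$ paths, for all $i,j,k$. Its cost is $c^0(E^0)+\sum_k p^kc^k(E^k)$. We assume feasibility and write $OPT$ for the minimum cost.

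The costs are *proportional* if $c^k=\sigma^kc^0$ for some numbers $\sigma^k>0$. In that case we call $w^k=p^k\sigma^k$ the *weight* of scenario $k$.

For a graph or edge set $H$ and a vertex set $W$, let $d_H(W)$ be the number of edges of $H$ with exactly one end in $W$. For an orientation $D$, let $d^-_D(W)$ and $d^+_D(W)$ count the entering and leaving arcs. We write $\lambda_H(i,j)$ for the maximum number of edge-disjoint $i$–$j$ paths in $H$, and $\vec\lambda(i,j)$ for its directed counterpart. A *bridgeless* graph need not be connected.

### 2.1 Directed model

Let $r^k(W)=\max_{i\notin W,\,j\in W}r^k_{ij}$. For $k=0,\dots,K$ and $e=\{i,j\}$ we use binary arc variables $z^k_{ij},z^k_{ji}$ and abbreviate $x^k_e=z^k_{ij}+z^k_{ji}$. For $0<\alpha\le1$, the fully directed model is

$$(DIR_\alpha)\quad \min \sum_{e\in E}c^0_ex^0_e+\sum_{k\in\mathcal K}p^k\sum_{e\in E}c^k_ex^k_e$$

$$
\begin{aligned}
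(x^0+x^k)(\delta(W))&\ge r^k(W) &&\forall\,\emptyset\ne W\subsetneq V,\ k\in\mathcal K &&(1)\\
x^0_e+x^k_e&\le1 &&\forall e\in E,\ k\in\mathcal K &&(2)\\
(z^0+z^k)(\delta^-(W))&\ge\alpha\lfloor r^k(W)/2\rfloor &&\forall\,\emptyset\ne W\subsetneq V,\ k\in\mathcal K &&(3)
\end{aligned}
$$

Constraints (1) and (2) form the undirected model of [13]. By Menger's theorem, (3) asks for $\vec\lambda(i,j)\ge\alpha\lfloor r^k_{ij}/2\rfloor$ in scenario $k$, with the same first-stage arcs in all scenarios.

Let $OPT_\alpha\ge OPT$ be the optimal value. It is finite, since we may buy a well-balanced orientation of all of $G$ in the first stage. Our question is for which $\alpha$ the ratio $OPT_\alpha/OPT$ is bounded.

### 2.2 Pairings and flows

We use the following known results.

**Pairing theorem** (Nash-Williams [16]). *For every multigraph $G'$ there is a perfect matching $M$ on its odd-degree vertices, consisting of new edges, such that*
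$$d_M(W)\le d_{G'}(W)-2\lfloor\lambda_{G'}(i,j)/2\rfloor\qquad\text{whenever } i\notin W,\ j\in W .$$

Such a matching can be computed in polynomial time [7].

A *nowhere-zero $q$-flow* of $H$ is an orientation of $H$ together with a circulation that takes values in $\{1,\dots,q-1\}$. Every bridgeless graph has a nowhere-zero 6-flow [18], which can be found in polynomial time [20]. Nowhere-zero 4-flows exist in 4-edge-connected graphs [11] and, by the four colour theorem, in bridgeless planar graphs (see [22]).

The *circular flow number* of a graph $H$ with at least one edge is
$$\phi(H)=\min_D\ \max_{W:\,d_H(W)>0}\ \frac{d_H(W)}{d^-_D(W)},$$
where $D$ ranges over all orientations and division by zero gives $\infty$. For an integer $q\ge2$, the graph $H$ has a nowhere-zero $q$-flow if and only if $\phi(H)\le q$ [8].

## 3 Universal orientations

We first orient a given first stage without looking at the scenarios. Call an orientation $D$ of $H$ *$\alpha$-universal* if, for every graph $G\supseteq H$ (possibly with more vertices), $D$ extends to an orientation of $G$ with
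$$\vec\lambda(i,j)\ge\alpha\lfloor\lambda_G(i,j)/2\rfloor\qquad\text{for all } i\ne j .$$

### 3.1 Extending the orientation of a flow

Applied directly to $G$, the pairing theorem would also pair vertices whose odd degree is due to $H$, and we could not then orient the new edges independently of $H$. We therefore double some edges of $H$ to correct its parities. The copies do not exist in $G$, so their contribution to each cut has to be paid for by arcs of $D$.

**Lemma 1.** *Let $D$ be an orientation of $H$, and let $J\subseteq E(H)$ be such that all degrees in $H-J$ are even. If $t\ge1$ and*
$$d_H(W)+d_J(W)\le 2t\,d^-_D(W)\qquad\text{for all } W, \tag{4}$$
*then $D$ is $(1/t)$-universal.*

*Proof.* Let $G\supseteq H$ and $U=E(G)\setminus E(H)$. Obtain $G'$ from $G$ by doubling every edge of $J$. The odd-degree vertices of $G'$ are exactly those of $U$. Let $M$ be the matching given by the pairing theorem for $G'$. All degrees in $U+M$ are even, so it has an Eulerian orientation. Let $F$ be the restriction of this orientation to $U$.

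Fix $W$ and vertices $i\notin W$, $j\in W$. Since $d^+_F(W)-d^-_F(W)\le d_M(W)$ and $\lambda_{G'}\ge\lambda_G$, we have
$$2d^-_F(W)\ \ge\ d_U(W)-d_M(W)\ \ge\ 2\lfloor\lambda_G(i,j)/2\rfloor-d_H(W)-d_J(W).$$
Together with (4) and $t\ge1$, this gives
$$t\bigl(d^-_D(W)+d^-_F(W)\bigr)\ge\lfloor\lambda_G(i,j)/2\rfloor .$$
Menger's theorem completes the proof. □

A nowhere-zero $2p$-flow guarantees $d_H(W)\le2p\,d^-_D(W)$, and equality can occur. The same flow nevertheless provides a parity correction that fits under this bound.

**Theorem 1.** *The orientation of a nowhere-zero $2p$-flow is $(1/p)$-universal.*

*Proof.* Let $(D,g)$ be the flow, and let $J$ be the set of edges on which $g$ is even. By flow conservation, every vertex meets an even number of edges of odd value. So all degrees in $H-J$ are even.

Set $\mu_e=2$ for $e\in J$ and $\mu_e=1$ otherwise. Odd values of $g$ lie in $[1,2p-1]$ and even values in $[2,2p-2]$. Hence
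$$\mu_e\le g_e\le 2p-\mu_e\qquad\text{for every edge } e .$$
Since $g(\delta^+(W))=g(\delta^-(W))$, it follows that
$$
\begin{aligned}
d_H(W)+d_J(W)&=\mu(\delta^-(W))+\mu(\delta^+(W))\\
&\le\mu(\delta^-(W))+g(\delta^-(W))\ \le\ 2p\,d^-_D(W).
\end{aligned}
$$
Apply Lemma 1 with $t=p$. □

**Corollary 1.** *Every bridgeless graph has a $(1/3)$-universal orientation. If it is planar, or if its components are 4-edge-connected, it has a $(1/2)$-universal orientation.*

This applies to any SSNDP solution, whatever its costs and requirements. All first-stage edges that are not bridges of $E^0$ can be oriented in advance. Each scenario then orients the bridges and its own edges so that (3) holds with $\alpha=1/3$.

### 3.2 Tightness

To *glue* two vertices means to join them by a large number of paths of length two with new middle vertices. We always take enough paths that no cut separating glued vertices falls below the connectivity we claim.

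**Lemma 2.** *Let $H$ have at least one edge. If every disjoint union of copies of $H$ has an $\alpha$-universal orientation, then $\alpha\le2/\phi(H)$.*

*Proof.* Take an $\alpha$-universal orientation $D$ of $N$ copies. In copy $h$ choose a set $W_h$ with $d_H(W_h)\ge1$ and $d^-_D(W_h)\le d_H(W_h)/\phi(H)$. Glue all vertices of $\bigcup_hW_h$ to a new vertex $s$, and all other vertices of the copies to a new vertex $t$.

The $s$–$t$ edge-connectivity of the resulting graph is $\lambda=\sum_hd_H(W_h)\ge N$. Every extension of $D$ has $\vec\lambda(t,s)\le\lambda/\phi(H)$. Thus $\alpha\lfloor\lambda/2\rfloor\le\lambda/\phi(H)$, and we let $N\to\infty$. □

**Theorem 2.** *Let $\mathcal C$ be a class of graphs closed under disjoint union, and let $p\ge1$ be an integer. Every graph in $\mathcal C$ has a $(1/p)$-universal orientation if and only if every graph in $\mathcal C$ has a nowhere-zero $2p$-flow.*

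*Proof.* Sufficiency is Theorem 1. For necessity, Lemma 2 gives $\phi(H)\le2p$ for every $H\in\mathcal C$ with an edge. □

The Petersen graph has $\phi=5$ [19], so the best fraction for bridgeless graphs lies between $1/3$ and $2/5$. Any value above $1/3$ would improve on the 6-flow theorem, by bounding all their circular flow numbers by a constant below 6.

Connectedness is no substitute for the absence of bridges. Every orientation of the star $K_{1,3}$ has a directed cut with two edges. The gluing above shows that it is not $\alpha$-universal for any $\alpha>0$.

For a bridgeless planar first stage, Corollary 1 gives $m+1$ paths in each direction as soon as $\lambda_G(i,j)\ge4m+2$. This threshold is exact.

**Lemma 3.** *Let $m\ge1$ and let $H$ consist of $2m$ disjoint copies of $K_4$. For every orientation of $H$ there is a graph $G\supseteq H$ with vertices $s,t$ such that $\lambda_G(s,t)=4m+1$, while every extension has $\min\{\vec\lambda(s,t),\vec\lambda(t,s)\}\le m$.*

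*Proof.* In each copy, the two largest out-degrees sum to at least 4. The set $X$ of these two vertices is therefore entered by at most one of the four edges of its cut.

Add vertices $s,v,t$ and the edge $\{s,t\}$. In $m$ copies glue the vertices of $X$ to $s$, and in the other $m$ copies glue them to $t$. Glue all remaining vertices of $H$ to $v$. Then $\lambda_G(s,t)=4m+1$.

At most $m$ arcs of $H$ enter the cl\-uster of $s$, and likewise for $t$. The edge $\{s,t\}$ can help in only one direction. □

## 4 Removing the bridges

### 4.1 Proportional costs

We now replace the first stage by a union of complete scenario networks. Structural lemmas of this kind, with factor 2, are due to Gupta, Ravi and Sinha [10] and Dhamdhere et al. [5]. We obtain a smaller factor by the sampling idea of Gupta, Pál, Ravi and Sinha [9].

**Lemma 4.** *Let the costs be proportional, let $(E^0,\dots,E^K)$ be a solution of cost $C$, and let $N^k\subseteq E^0\cup E^k$ satisfy the requirements of scenario $k$. In polynomial time one can find $Q\subseteq\mathcal K$ such that*
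$$\hat E^0=\bigcup_{k\in Q}N^k,\qquad \hat E^k=N^k\setminus\hat E^0\quad(k\in\mathcal K)$$
*is a solution of cost at most $1.48\,C$.*

*Proof.* Feasibility is clear. Let $w_e=\sum_{k:\,e\in N^k}w^k$. The given solution buys $e$ either in the first stage or in every scenario with $e\in N^k$. Hence
$$C\ge\sum_{e\in E}c^0_e\min\{1,w_e\}.$$

Put each $k$ into $Q$ independently with probability $\min\{1,\gamma w^k\}$, where $\gamma=0.48$. The probability $q_e$ that $e\in\hat E^0$ satisfies $q_e\le\gamma w_e$ and $1-q_e\le\exp(-\gamma w_e)$. The expected cost of $e$ is $c^0_e$ times the factor $q_e+(1-q_e)w_e$.

If $w_e\le1$, this factor is at most $(1+\gamma)w_e$. If $w_e>1$, it equals
$$1+(w_e-1)(1-q_e)\ \le\ 1+(w_e-1)\exp(-\gamma w_e)\ \le\ 1+\frac{\exp(-1-\gamma)}{\gamma}\ <\ 1.48 .$$
So the expected cost is at most $1.48\,C$. Each $q_e$ is explicitly computable after any of the choices have been fixed, so the method of conditional expectations finds $Q$. □

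**Theorem 3.** *If the costs are proportional and no requirement equals one, then*
$$OPT_{1/3}\le1.48\,OPT,$$
*and any solution of cost $C$ can be turned in polynomial time into a solution of $(DIR_{1/3})$ of cost at most $1.48\,C$. If in addition $G$ is planar, then $OPT_{1/2}\le1.48\,OPT$.*

*Proof.* Let $N^k$ be $E^0\cup E^k$ with its bridges deleted. A bridge on a simple $i$–$j$ path separates $i$ from $j$, which is impossible when $r^k_{ij}\ge2$. So $N^k$ still satisfies the requirements of scenario $k$.

Apply Lemma 4. The set $\hat E^0$ is a union of bridgeless graphs and is therefore bridgeless. Orient it by Corollary 1, and extend the orientation to each $\hat E^0\cup\hat E^k$. For $\alpha=1/3$, this takes one 6-flow computation and $K$ pairing computations. □

If all requirements lie in $\{0,2,3\}$, then $(DIR_{1/3})$ and $(DIR_1)$ have the same integer solutions. In that case Theorem 3 loses no connectivity at all.

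### 4.2 Highly connected networks

Lemma 4 preserves more than the absence of bridges. If every $N^k$ is $\ell$-edge-connected on its own vertex set, then so is every component of any union of these graphs. For such networks the loss in arc-connectivity is only additive.

**Theorem 4.** *In the setting of Lemma 4, suppose that every $N^k$ is $\ell$-edge-connected, where $\ell\ge6$. Then $\hat E^0$ has an orientation that each scenario $k$ can extend so that $\vec\lambda(i,j)\ge\lfloor\ell/2\rfloor-2$ for all distinct vertices $i,j$ of $N^k$.*

*Proof.* Let $m=\lfloor\ell/6\rfloor$. Lovász, Thomassen, Wu and Zhang [14] proved that every $6m$-edge-connected graph has $\phi\le2+1/m$. So $\hat E^0$ has an orientation $D$ with $d^-_D(W)\ge\frac{m}{2m+1}d_{\hat E^0}(W)$ for all $W$.

Fix $k$ and consider the component of $\hat E^0\cup\hat E^k$ that contains $N^k$. For every nonempty proper subset $W$ of its vertices,
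$$d^-_D(W)+\tfrac12d_{\hat E^k}(W)\ \ge\ \frac{m\ell}{2m+1}\ \ge\ \frac\ell2-\frac{6m+5}{4m+2}\ \ge\ \lfloor\ell/2\rfloor-2 .$$
Thus the fractional orientation of $\hat E^k$ with value $1/2$ in both directions has in-degree at least $f(W)=\lfloor\ell/2\rfloor-2-d^-_D(W)$ on each such set.

The function $f$ is integral and crossing supermodular. By the Edmonds–Giles theorem [6], such a function is covered by an integral orientation whenever it is covered by a fractional one. □

There is also a version for all pairwise requirements. Suppose that each component of $H$ has a spanning tree such that their union $T$ satisfies $d_T(W)\le\kappa\,d_H(W)$ for all $W$, where $\kappa<1$. Choose $J\subseteq T$ with the same degree parities as $H$. Give $H-J$ an Eulerian orientation and orient $J$ arbitrarily. Then $2d^-_D\ge(1-\kappa)d_H$ and $d_H+d_J\le(1+\kappa)d_H$, so $D$ is $\frac{1-\kappa}{1+\kappa}$-universal by Lemma 1.

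The preprint [17] states that $\ell$-edge-connected graphs have such trees with $\kappa=O(1/\ell)$. Granting that result, the solution in Theorem 4 can also be oriented to satisfy (3) with $\alpha=1-O(1/\ell)$. Nothing else in this paper depends on [17].

## 5 Counterexamples

All instances in this section are unitary in the sense of [13]: in each scenario, the requirements force all terminals into one component.

### 5.1 Unrestricted costs

**Lemma 5.** *For every $\alpha>0$ and $r\ge2$, the ratio $OPT_\alpha/OPT$ is unbounded on instances with two scenarios, each of which requires $r$ paths between a single pair.*

*Proof.* Take pairwise disjoint *shared* edges $a_{ij}=\{a^-_{ij},a^+_{ij}\}$ and $b_{ij}=\{b^-_{ij},b^+_{ij}\}$ for $1\le i,j\le r$, and four further vertices $s_1,t_1,s_2,t_2$. Add connecting edges to form the following paths.

- *Row $i$* leads from $s_1$ to $t_1$ through $a_{i1},b_{i1},\dots,a_{ir},b_{ir}$. It traverses all these edges from $-$ to $+$.
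- *Column $j$* leads from $s_2$ to $t_2$ through $a_{1j},b_{1j},\dots,a_{rj},b_{rj}$. It traverses each $a_{ij}$ from $-$ to $+$ and each $b_{ij}$ from $+$ to $-$.

Scenario $k\in\{1,2\}$ has probability $1/2$ and requires $r$ paths between $s_k$ and $t_k$. For a large number $L$, the costs $(c^0,c^1,c^2)$ are $(1,2L,2L)$ on shared edges, $(L,1,2L)$ on the other row edges, and $(L,2L,1)$ on the other column edges. Then $OPT\le|E|$.

A solution of cost less than $L$ buys shared edges only in the first stage. Its network consists of the rows in scenario 1 and of the columns in scenario 2. By (3), some row $i$ is a directed $s_1$–$t_1$ path. Then $a_{ij}$ and $b_{ij}$ point in opposite directions along column $j$, for every $j$. So scenario 2 has no directed $s_2$–$t_2$ path, contrary to (3). Hence $OPT_\alpha\ge L$. □

### 5.2 The loss of connectivity

With proportional costs, of any two scenarios one can typically afford the edges meant for the other. The next construction therefore uses nested networks.

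**Theorem 5.** *For every $\alpha>6/7$, the ratio $OPT_\alpha/OPT$ is unbounded on instances with proportional costs and requirements in $\{0,2,6,14\}$. For every $\alpha>19/20$ and $N\ge1$, the same holds with requirements in $\{0,2,6N,14N\}$.*

*Proof.* For $q\in\{2,3\}$, a *$q$-link* consists of two *poles* joined by $q$ paths of length two. All links are vertex-disjoint. To put a link between two vertices means to glue one pole to each of them. Every gluing uses $14N$ paths.

Start with vertices $s,t,t'$ and $u_h,u'_h,v_h,y_h$ for $h=1,\dots,N$. For every $h$, put

- a 3-link $A_h$ between $s$ and $u'_h$, and a 3-link $B_h$ between $u_h$ and $v_h$;
- two 2-links between $s$ and $u_h$, and two between $u'_h$ and $v_h$;
- three 2-links between $v_h$ and $t$, and seven between $u'_h$ and $y_h$.

The edges used for these gluings have *type I*. With edges of *type II*, glue $v_h$ to $s$, $u_h$ to $u'_h$, and $y_h$ to $t'$, for every $h$. The first-stage cost is $1$ on link edges, $L$ on type I edges, and $L^2$ on type II edges, where $L$ is large.

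Each link has its own scenario of weight $L$, with requirement 2 between all its vertices. Scenario I has weight $1/L$ and requires $6N$ paths between $s$ and $t$. Scenario II has weight $1/L^2$ and requires $14N$ paths between $s$ and $t'$. These weights arise from the common factor $\sigma=\sum_kw^k$ and the probabilities $p^k=w^k/\sigma$.

*The undirected optimum.* Buy all links in the first stage, the type I edges in scenario I, and both types in scenario II. For each $h$, scenario I has three paths along $s,u'_h,v_h,t$ and three along $s,u_h,v_h,t$. Scenario II has $3+3+4+4=14$ paths from $\{s,v_h\}$ to $\{u_h,u'_h\}$, and these continue through $y_h$ to $t'$. So the solution is feasible, and $OPT\le2|E|$.

*The forced orientation.* Suppose that $(DIR_\alpha)$ has a solution of cost less than $L$. Its first stage contains only link edges, the link scenarios buy nothing, and scenario I buys no edge of type II. Hence every link is bought in the first stage and is strongly connected there. In particular, each of its paths is directed from one pole to the other.

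A 2-link thus has one path in each direction, and a 3-link has one more in one direction than in the other. Let $a_h\in\{\pm1\}$ be the surplus of $A_h$ from $s$ to $u'_h$, and let $b_h\in\{\pm1\}$ be the surplus of $B_h$ from $u_h$ to $v_h$. In the cuts below, vertices glued by edges available to the scenario stay on the same side.

In scenario I, for each $h$ we may place either $u_h$ alone or all of $u_h,u'_h,v_h,y_h$ on the side of $s$. The first choice contributes $3\pm(a_h+b_h)/2$ arcs in the two directions. The second contributes 3 in each direction. Choosing separately for each $h$ and each direction gives
$$\vec\lambda_{\rm I}(s,t)+\vec\lambda_{\rm I}(t,s)\le\sum_h\bigl(6-|a_h+b_h|/2\bigr).$$

In scenario II, place $t$ and all $v_h$ with $s$, and all $y_h$ with $t'$. Placing $u_h,u'_h$ with $t'$ contributes $7\pm(a_h-b_h)/2$ arcs. Placing them with $s$ contributes 7 in each direction. Hence
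$$\vec\lambda_{\rm II}(s,t')+\vec\lambda_{\rm II}(t',s)\le\sum_h\bigl(14-|a_h-b_h|/2\bigr).$$

Since $|a_h+b_h|+|a_h-b_h|=2$, the four connectivities sum to at most $19N$. By (3), they sum to at least $2\lceil3\alpha N\rceil+2\lceil7\alpha N\rceil$. This exceeds $19N$ if $\alpha>19/20$, and also if $N=1$ and $\alpha>6/7$. Hence $OPT_\alpha\ge L$ in both cases. □

The second statement shows that the loss is not an effect of rounding small requirements. For proportional costs and requirements different from one, Theorems 3 and 5 place the threshold on $\alpha$ for a bounded cost ratio between $1/3$ and $6/7$. We do not know its exact value, nor whether a positive fraction remains attainable when requirements equal to one are allowed.
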